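\documentclass[12pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newcommand{\diag}{\mathop{\mathrm{diag}}\nolimits}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\refitem}{\par\medskip\noindent}

\begin{document}

\title{Minimal realizations in Jacobson normal form\\ by back substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of the formulas of Ito, Schmale and Wimmer for a
minimal realization, in Jacobson normal form, of a strictly proper rational
matrix over an arbitrary field. The formulas are verified by back
substitution in the state equation, and minimality is read off from a
determinant.
\end{abstract}

\section{Introduction}

State space models over finite fields describe linear sequential circuits
(Gill 1966) and convolutional codes (Rosenthal and York 1999). In such
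applications one wants to write a strictly proper rational matrix $T$ as
\begin{equation}\label{real}
  T(s)=H(sI-F)^{-1}G
\end{equation}
with constant matrices $F,G,H$ over the given field $K$. The realization
\eqref{real} is \emph{minimal} if its dimension, the size of $F$, is as small
as possible.

Minimal realizations can be obtained from Hankel matrices (Ho and Kalman
1966), by reducing larger realizations (Rosenbrock 1970), or from
factorizations of $T$. In the last group, Fuhrmann (1976) takes a module of
polynomial vectors as state space, and Wimmer (1981) studies dual bases of
such modules. Kalman (1965) uses the Smith--McMillan form and Taylor
expansions to obtain, over the complex numbers, a matrix $F$ in Jordan normal
form. Ito, Schmale and Wimmer (2002) extend Kalman's construction to every
field, with $p$-adic expansions and the Jacobson normal form.

The main theorem of Ito et al.\ (2002: Theorem 4.1) gives an explicit minimal
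realization of the strictly proper part of a coprime product $h\,p^{-k}g^T$,
where $h,g$ are polynomial vectors and $p$ is monic and irreducible. Their
proof, the only one known to us, has four stages. It computes the resolvent of
a companion matrix with the help of a symmetrizer and a Laurent expansion,
derives the resolvent of a Jacobson block, and matches the result with a
Kronecker product factorization. For minimality it then quotes a theorem of
Coppel (1974) on coprime factorizations.

The proof in this note needs none of these stages. We look at the equation
$(sI-F)X=G$ one block row at a time. Modulo polynomials each block of $X$ is
determined by its first row, and the first rows obey a one-step recursion
which reassembles the $p$-adic expansion of $g$. This gives the realization
formula. Minimality follows from Cramer's rule. In Section~5 we also prove the
result for a general strictly proper $T$, where Schur's determinant formula
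takes the place of Cramer's rule. No theorem of realization theory is used.

The construction and the theorems are those of Ito et al.; our contribution
is the shorter argument, and its tools are classical. Calculation modulo
polynomials underlies Fuhrmann's models. Identity \eqref{horner} below is
Horner's rule for a companion matrix, and an equivalent form of it is one step
in the proof of Ito et al. The recursion reflects the familiar linearization
of a product by a series connection (Gohberg et al.\ 1982: Theorem 3.2, Chan
et al.\ 2018: Theorem 2). The determinant in Section~5 is that of a system
matrix in the sense of Rosenbrock (1970).

\section{The Jacobson normal form}

Let $K$ be a field and let
\[
  p=s^n+a_{n-1}s^{n-1}+\dots+a_0\in K[s]
\]
be irreducible. Write $e_1,\dots,e_n$ for the unit vectors of $K^n$ and put
$E=e_ne_1^T$. The companion matrix of $p$ and the \emph{Jacobson block} of
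$p^k$, $k\ge1$, are
\[
  C=\begin{pmatrix}
     0&1& & \\
     \vdots& &\ddots& \\
     0& & &1\\
     -a_0&-a_1&\cdots&-a_{n-1}
    \end{pmatrix},
  \qquad
  J(p^k)=\begin{pmatrix}
     C&E& & \\
      &C&\ddots& \\
      & &\ddots&E\\
      & & &C
    \end{pmatrix}_{nk\times nk}.
\]
A block diagonal matrix whose diagonal blocks are Jacobson blocks is in
\emph{Jacobson normal form} (Jacobson 1953). The blocks may be listed in any
prescribed order in what follows.

\section{Notation}

A rational matrix $X$ is, in exactly one way, the sum of a polynomial matrix
and a strictly proper matrix $\pi_-X$. We write
\[
  X\equiv Y \quad\text{if $X-Y$ is a polynomial matrix,}
\]
that is, if $\pi_-X=\pi_-Y$. Such congruences may be added, and multiplied by
polynomial matrices. By Cramer's rule, a matrix $H(sI-F)^{-1}G$ with constant
$F,G,H$ is strictly proper, and it becomes polynomial when multiplied by
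$\det(sI-F)$.

Put $a_n=1$ and
\[
  b=(1,s,\dots,s^{n-1})^T,\qquad c=(c_1,\dots,c_n)^T,\qquad
  c_j=\sum_{\nu=j}^n a_\nu s^{\nu-j}.
\]
The entries of $b$ form a basis of the polynomials of degree less than $n$,
and so do the entries of $c$. In the notation of Ito et al., $c$ is the vector
$Mb$. We have $sc_1+a_0=p$, $\;sc_j+a_{j-1}=c_{j-1}$ for $j>1$, and $c_n=1$.
In matrix form,
\begin{equation}\label{horner}
  c^T(sI-C)=p\,e_1^T,\qquad c^Te_n=1 .
\end{equation}

\section{The case of a single block}

Let $h\in K^q[s]$, $g\in K^t[s]$, $k\ge1$, and
\begin{equation}\label{W}
  W=h\,\frac1{p^k}\,g^T .
\end{equation}
This factorization is \emph{coprime} if each of $h$ and $g$ has an entry that
is not divisible by $p$. Repeated division by $p$ gives finite expansions
\begin{equation}\label{digits}
  h=\sum_{i\ge0}h_ip^i,\qquad g=\sum_{i\ge0}g_ip^i,
\end{equation}
in which the entries of $h_i$ and $g_i$ have degree less than $n$. Define
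$H_i\in K^{q\times n}$ and $G_i\in K^{t\times n}$ by
\begin{equation}\label{coeff}
  h_i=H_ib,\qquad g_i=G_ic,
\end{equation}
and put
\begin{equation}\label{HG}
  H=(H_0,\dots,H_{k-1}),\qquad
  G=\begin{pmatrix}G_{k-1}^T\\ \vdots\\ G_0^T\end{pmatrix}.
\end{equation}

\begin{theorem}[Ito, Schmale and Wimmer]\label{main}
The matrices defined by \eqref{W}--\eqref{HG} satisfy
\begin{equation}\label{formula}
  \pi_-W=H\bigl(sI-J(p^k)\bigr)^{-1}G .
\end{equation}
If the factorization \eqref{W} is coprime, then this realization is minimal.
\end{theorem}

For $p=s-\lambda$ we have $b=c=1$, the sums \eqref{digits} are Taylor
expansions, and \eqref{formula} is Kalman's realization with one Jordan block.

\begin{proof}
Split $X=(sI-J(p^k))^{-1}G$ into blocks $X_0,\dots,X_{k-1}$ of $n$ rows each.
Let $z_i$ be the first row of $X_i$, and put $z_k=0$. The equation
$(sI-J(p^k))X=G$ reads
\begin{equation}\label{state}
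  (sI-C)X_i=e_nz_{i+1}+G_{k-1-i}^T,\qquad 0\le i<k .
\end{equation}
The first $n-1$ rows of \eqref{state} say that each row of $X_i$ after the
first is $s$ times the preceding row, up to an additive constant. Hence
\[
  X_i\equiv b\,z_i .
\]
Multiplying \eqref{state} by $c^T$ and using \eqref{horner} gives the equation
\begin{equation}\label{rec}
  p\,z_i=z_{i+1}+g_{k-1-i}^T .
\end{equation}
Back substitution, starting from $z_k=0$, yields
\[
  z_i=p^{i-k}\bigl(g_0+g_1p+\dots+g_{k-1-i}\,p^{k-1-i}\bigr)^T
     \equiv p^{i-k}g^T .
\]
Since $H_ib=h_i$, it follows that
\[
  HX=\sum_{i<k}H_iX_i\equiv\sum_{i<k}h_iz_i
    \equiv\Bigl(\sum_{i<k}h_ip^i\Bigr)p^{-k}g^T\equiv W .
\]
As $HX$ is strictly proper, this proves \eqref{formula}.

Let $(F',G',H')$ be any realization of $\pi_-W$, and let $\chi=\det(sI-F')$.
By Cramer's rule $\chi W=\chi\,p^{-k}hg^T$ is a polynomial matrix. If
\eqref{W} is coprime, some entry of $hg^T$ is prime to $p$. Then $p^k$ divides
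$\chi$, so $F'$ has size at least $nk$.
\end{proof}

The resolvent formula on which the original proof rests (Ito et al.\ 2002:
Lemma 4.2) is now a special case. Stack $b,pb,\dots,p^{k-1}b$ to form $h$, and
$p^{k-1}c,\dots,pc,c$ to form $g$. Then $H=G=I$, and \eqref{formula} says that
the $(i,j)$ block of $(sI-J(p^k))^{-1}$ is $\pi_-(p^{\,i-j-1}bc^T)$.

\section{Reduction of the general case to single blocks}

Let $T\in K^{q\times t}(s)$ be nonzero and strictly proper, and let $d$ be the
monic least common denominator of its entries. Partial fractions give
\[
  T=\sum_p T_p ,
\]
where $p$ runs through the monic irreducible factors of $d$. Here $T_p$ is
strictly proper, and if $p^\ell$ is the highest power of $p$ dividing $d$,
then $p^\ell T_p$ is polynomial.

For each $p$ take a Smith--McMillan decomposition of $T_p$, which is a Smith
decomposition of $p^\ell T_p$ (Jacobson 1953: Chapter III) divided by
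$p^\ell$. Thus
\[
  T_p=U\Sigma V^T,
\]
where $U=(u_1,\dots,u_q)$ and $V=(v_1,\dots,v_t)$ are polynomial matrices with
polynomial inverses, and $\Sigma$ is a diagonal $q\times t$ matrix. The
entries of $\Sigma$ that are not polynomials come first and form a block
\[
  D=\diag\Bigl(\frac{\alpha_1}{p^{k_1}},\dots,\frac{\alpha_r}{p^{k_r}}\Bigr),
  \qquad k_i\ge1,\quad \alpha_i\in K[s],\quad p\nmid\alpha_i .
\]
All these data depend on $p$. Put
\begin{equation}\label{w}
  W_{p,i}=(\alpha_iu_i)\,\frac1{p^{k_i}}\,v_i^T,\qquad i=1,\dots,r .
\end{equation}
Ito et al.\ first reduce $\alpha_i$ modulo $p^{k_i}$. That does not affect the
first $k_i$ terms of the expansion of $\alpha_iu_i$, so it leads to the same
matrices \eqref{HG}.

The \emph{direct sum} of several realizations is formed by placing their
matrices $F$ along a block diagonal, their matrices $G$ one below the other,
and their matrices $H$ side by side. It realizes the sum of their transfer
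matrices.

\begin{theorem}[Ito, Schmale and Wimmer]\label{general}
Let $T\ne0$ be strictly proper, and let $(F,G,H)$ be the direct sum of the
realizations \eqref{formula} of all the matrices $\pi_-W_{p,i}$ given by
\eqref{w}. Then $(F,G,H)$ is a minimal realization of $T$, and $F$ is in
Jacobson normal form.
\end{theorem}

\begin{proof}
We have $T_p\equiv\sum_iW_{p,i}$, and hence $T=\sum_{p,i}\pi_-W_{p,i}$. So
$(F,G,H)$ realizes $T$. The diagonal blocks of $F$ are the matrices
$J(p^{k_i})$.

Let $(F',G',H')$ be any realization of $T$, and let $\chi=\det(sI-F')$. Fix
$p$. Let $L$ consist of the first $r$ rows of $U^{-1}$, and $R$ of the first
$r$ columns of $(V^T)^{-1}$, so that $LT_pR=D$. The polynomial $f=d/p^\ell$ is
prime to $p$ and clears the denominators of $T-T_p$. Therefore $P=fD-fLTR$ is
a polynomial matrix. Schur's determinant formula gives
\[
  \det\begin{pmatrix}sI-F'&-G'R\\ fLH'&P\end{pmatrix}
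  =\chi\det(P+fLTR)
  =\chi\,\frac{f^r\alpha_1\cdots\alpha_r}{p^{k_1+\dots+k_r}} .
\]
The left side is a polynomial, and $f^r\alpha_1\cdots\alpha_r$ is prime to
$p$. Thus $p^{k_1+\dots+k_r}$ divides $\chi$. These prime powers, one for each
$p$, are pairwise coprime, so their product divides $\chi$. The degree of the
product is the size of $F$, and the degree of $\chi$ is the size of $F'$.
\end{proof}

\section{An example}

Let $K=\mathbb Z_2$, $p=s^2+s+1$, and
\[
  T=T_p+T_s
   =\frac1{p^2}\begin{pmatrix}1&s^2\\ s&s^3\end{pmatrix}
   +\frac1s\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
For $T_p$ we may take
\[
  U=\begin{pmatrix}1&0\\ s&1\end{pmatrix},\qquad
  \Sigma=\diag(p^{-2},0),\qquad
  V=\begin{pmatrix}1&0\\ s^2&1\end{pmatrix}.
\]
Thus $k=2$, $h=(1,s)^T$ and $g=(1,s^2)^T$. Since $h=b$, we have $H_0=I$ and
$H_1=0$. From $s^2=(s+1)+p$ we get $g_0=(1,s+1)^T$ and $g_1=(0,1)^T$. With
$c=(s+1,1)^T$ this gives
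\[
  G_0=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
  G_1=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
The recursion \eqref{rec} runs as follows:
\[
  z_2=0,\qquad z_1=\frac{(1,\,s+1)}{p},\qquad
  z_0=\frac{z_1+(0,\,1)}{p}=\frac{(1,\,s^2)}{p^2},
\]
and indeed $h_0z_0+h_1z_1=T_p$. The component $T_s$ contributes the block
$J(s)=(0)$, with $h=g=(1,0)^T$. The direct sum is
\[
  F=\left(\begin{array}{cccc|c}
     0&1&0&0&0\\ 1&1&1&0&0\\ 0&0&0&1&0\\ 0&0&1&1&0\\ \hline 0&0&0&0&0
    \end{array}\right),\qquad
  G=\left(\begin{array}{cc}
     0&0\\ 0&1\\ 0&1\\ 1&0\\ \hline 1&0
    \end{array}\right),
\]
\[
  H=\left(\begin{array}{cccc|c}
     1&0&0&0&1\\ 0&1&0&0&0
    \end{array}\right).
\]
For every realization of $T$ the characteristic polynomial is divisible by
$sp^2$, so the dimension $5$ cannot be lowered.

\section*{References}

\refitem
{\sc Chan, E.Y.S., Corless, R.M., Gonzalez-Vega, L., Sendra, J.R.}, and
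{\sc Sendra, J.}, 2018, Algebraic linearizations of matrix polynomials.
arXiv:1805.11580.

\refitem
{\sc Coppel, W.A.}, 1974, Matrices of rational functions.
{\em Bull.\ Austral.\ Math.\ Soc.}, {\bf 11}, 89--113.

\refitem
{\sc Fuhrmann, P.A.}, 1976, Algebraic system theory: An analyst's point of
view. {\em J.~Franklin Inst.}, {\bf 301}, 521--540.

\refitem
{\sc Gill, A.}, 1966, {\em Linear Sequential Circuits} (New York:
McGraw-Hill).

\refitem
{\sc Gohberg, I., Lancaster, P.}, and {\sc Rodman, L.}, 1982,
{\em Matrix Polynomials} (New York: Academic Press).

\refitem
{\sc Ho, B.L.}, and {\sc Kalman, R.E.}, 1966, Effective construction of linear
state variable models from input/output functions.
{\em Regelungstechnik}, {\bf 14}, 545--548.

\refitem
{\sc Ito, N., Schmale, W.}, and {\sc Wimmer, H.K.}, 2002, Minimal state space
realizations in Jacobson normal form. {\em Int.\ J.~Control}, {\bf 75}.
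Statement numbers refer to arXiv:1601.00823.

\refitem
{\sc Jacobson, N.}, 1953, {\em Lectures in Abstract Algebra, Vol.~II: Linear
Algebra} (Princeton: Van Nostrand).

\refitem
{\sc Kalman, R.E.}, 1965, Irreducible realizations and the degree of a
rational matrix. {\em J.~Soc.\ Ind.\ Appl.\ Math.}, {\bf 13}, 520--544.

\refitem
{\sc Rosenbrock, H.H.}, 1970, {\em State-Space and Multivariable Theory}
(New York: Wiley).

\refitem
{\sc Rosenthal, J.}, and {\sc York, E.V.}, 1999, BCH convolutional codes.
{\em IEEE Trans.\ Inform.\ Theory}, {\bf 45}, 1833--1844.

\refitem
{\sc Wimmer, H.K.}, 1981, Polynomial matrices and dualities.
{\em Systems Control Lett.}, {\bf 1}, no.~3.

\end{document}
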